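# Composing Shuffles without Noise: Tight Leakage Bounds against the Uninformed Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jurado, Gonze, Alvim and Palamidessi showed that one shuffle, with no added noise, protects a target from an adversary who knows only the distribution of the records. We determine how this protection degrades when the same $n$ individuals take part in $m$ shuffles. In each shuffle every individual sends one of $k$ messages. Questions may be chosen adaptively, and the attributes within a record may be arbitrarily correlated. Write $d=m(k-1)$.

For i.i.d. records and questions common to all individuals, we find the worst-case additive leakage about one target, over all gain functions of range at most 1, up to an absolute constant for all $n,m,k$. It is $\Theta(\sqrt{d/n})$ when $n\ge d\,m^{\alpha}$ for a fixed $\alpha>0$, and it vanishes exactly when $d(1+\ln m)=o(n)$.

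For independent records, even with different priors and personalized questions, we show that the Shannon leakages of all individuals sum to at most $(\frac12+o(1))\,d\ln m$ as $m\to\infty$, whatever the value of $n$. For $n\ge d$, non-adaptive questions and a uniform prior attain this bound. All these guarantees are averages over the prior.

**Index Terms:** quantitative information flow, shuffle model, noiseless privacy, composition

## I. Introduction

In the shuffle model [1], the users' messages are randomly permuted before the collector sees them. The model is usually analyzed against the *strong adversary* of differential privacy (DP), who knows every record except the target's. Against her, shuffling helps only in combination with local noise [2].

Jurado et al. [3] used quantitative information flow (QIF) to study an *uninformed adversary*, who knows none of the records. They found that shuffling $n$ uniform bits raises her chance of guessing the target's bit by only about $1/\sqrt{2\pi n}$. They concluded that, against this adversary, the shuffle alone may be the better choice, since it keeps the counts exact.

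That conclusion concerns one release. In practice a collector asks the same people many questions, and chooses later questions after seeing earlier results. DP covers this case with its composition theorem, under which the loss grows like the square root of the number of releases [4]. Guarantees that rest on the adversary's ignorance have no such general theorem, because one release can remove the uncertainty that protects the next. For uniform bits, the parity of all records and the parity of all records but the target's are each harmless, yet together they reveal the target.

We ask how shuffles compose. Suppose there are $m$ of them, each with $k$ possible messages, so that $d=m(k-1)$ exact counts are published. Counting the possible outputs bounds the Shannon leakage, summed over all individuals, by $O(d\ln n)$. It also bounds the additive leakage about a target by $O(\sqrt{d\ln n/n})$. These bounds charge for every digit of every count, and they have the wrong order in $n$ even for one shuffle.

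The low-order digits cannot simply be ignored, since several counts can be combined arithmetically to recover counts that were never requested. We determine how much those digits reveal about individuals.

### A. Contribution

Throughout, records range over a finite set of any size, each individual sends one message per round, and the shuffler is perfect. Our upper bounds allow local noise but do not use it.

- For i.i.d. records and adaptive questions common to all individuals, we prove that the worst-case additive leakage about a target is $\Theta(\min\{1,\sqrt{\kappa/n}\})$ for all $n,m,k$ (Theorem 5). The explicit parameter $\kappa$ lies between $d$ and $d(1+\ln m)$.
- For independent records with arbitrary priors and adaptive, personalized questions, we bound the total Shannon leakage by $(\frac12+o(1))\,d\ln m$ as $m\to\infty$. The constant $\frac12$ is optimal for $n\ge d$ (Theorem 7).
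- In the setting of Theorem 5, we show that the additive leakage is at most $(\frac12+o(1))\sqrt{d/n}$ when $\ln(n/d)/\ln(2m)\to\infty$ (Theorem 9).
- As by-products, we obtain the order of the worst expected overfitting caused by exact answers to adaptive counting queries (Section IV-B). We also obtain a lower bound for adaptive coin weighing with the classical non-adaptive constant (Corollary 8).

### B. Related Work

For one shuffle of i.i.d. messages from a fixed distribution on $k$ values, Su et al. [5] show that the Shannon leakage about the target is $(k-1)/(2n)+O(n^{-3/2})$. Takagi and Liew [6] and Shvets [7] give asymptotics for one noisy release against the strong adversary. These results fix the distribution or the randomizer as $n$ grows. Our extremal examples depend on $n$, so such limits do not detect them.

Privacy from the randomness of the data was formalized by Bhaskar et al. [8] and Bassily et al. [9]. Composition in those frameworks requires further hypotheses on the uncertainty that earlier releases leave. Blanc et al. [10] show that a privacy *definition* satisfying strong composition and three other axioms is equivalent to DP up to polynomial factors. We study a particular class of *mechanisms*.

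For independent attributes, the rate $\sqrt{m/n}$ is known from membership inference [11]. The output-counting bound above is the description-length argument of adaptive data analysis [12], [13]. It is the best earlier bound we know for arbitrary priors and adaptive exact counts. Our lower bounds adapt the random designs used for coin weighing [14]; see [15]–[17] for later work on that problem.

Our proofs draw on several known ideas. Averaging likelihood ratios underlies amplification by shuffling [2]. Comparing a sum with its partial sums underlies the monotonicity of entropy in the central limit theorem [18]. Choosing how many variables to reveal by averaging a chain rule appears in [19]. Lemma 10 follows the use of the Brascamp–Lieb inequality for small-ball estimates in [20], [21].

### C. Plan of the paper

Section II reviews QIF and Section III models repeated shuffling. Section IV treats additive leakage, and Section V treats Shannon leakage and its consequences. Section VI discusses the results and Section VII concludes. Proofs are in the Appendix.

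## II. Preliminaries

### A. QIF

We follow [22]. Let a secret $X$ have prior $\pi$ on a finite set $\mathcal X$, and let $\pi^Y$ be its posterior after an output $Y$ is observed. A gain function $g(w,x)$ gives the reward of action $w$ when the secret is $x$. The *prior vulnerability* is $V_g(\pi)=\max_w\sum_x\pi(x)g(w,x)$, and the *posterior vulnerability* is $\mathbb E\,V_g(\pi^Y)$.

We call $g$ *1-spanning* if $g(w,x)-g(w,x')\le1$ for all $w,x,x'$. This includes every gain function with values in $[0,1]$.

**Definition 1 (Additive leakage).** The additive leakage of $Y$ about $X$ is
$$\mathcal A=\max_{g\ \text{1-spanning}}\big(\mathbb E\,V_g(\pi^Y)-V_g(\pi)\big)=\tfrac12\,\mathbb E\sum_x|\pi^Y(x)-\pi(x)|.$$

The second equality is standard [23]. No action gains more from the observation than the total variation distance between posterior and prior. The gain $g(w,x)=\mathbf 1[x\in w]-\pi(w)$, for $w\subseteq\mathcal X$, attains that distance.

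### B. Shannon leakage

Logarithms are natural. Put $\varphi(z)=z\ln z-z+1$ and $\ell(x)=\pi^Y(x)/\pi(x)$, discarding values of prior probability zero. The Shannon leakage is
$$I(X;Y)=\sum_x\pi(x)\,\mathbb E\,\varphi(\ell(x)).$$
We use two standard inequalities, the first for $z\ge0$ and real $b$, and the second for distributions $p,q$:
$$zb\le\varphi(z)+e^b-1,\qquad \sum_x\big(\sqrt{q(x)}-\sqrt{p(x)}\big)^2\le \mathrm{KL}(q\|p).\tag{1}$$

## III. QIF model for repeated shuffling

### A. Records, questions, and the general scenario

Individuals $1,\dots,n$ hold independent records $X_1,\dots,X_n\in\mathcal X$. A record contains all of a person's attributes. A shuffle is equivalent to publishing the histogram of the messages [3], so we work with histograms.

**Definition 2 (Campaign).** A *campaign* has $m$ rounds. In round $t$, functions $f_{t,i}:\mathcal X\to\{0,\dots,k-1\}$ are chosen as a function of the earlier histograms. The histogram of $f_{t,1}(X_1),\dots,f_{t,n}(X_n)$ is then published. The campaign is *anonymous* if $f_{t,i}$ never depends on $i$, and *non-adaptive* if it never depends on the earlier histograms.

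For upper bounds, deterministic campaigns suffice. We can condition on the collector's coins. Local noise, such as $k$-ary randomized response, can be drawn in advance and appended to the record. The extended record set is finite, and leakage about the original record is at most leakage about the extended one.

**Example 3 (Four counts from three shuffles).** Four mutually exclusive diagnoses have $a,b,c,e$ patients. Three yes/no questions release $a+b+e$, $a+c+e$ and $b+c+e$. The sum of the answers has the parity of $e$. If the last diagnosis is so rare that $e\le1$, the adversary learns $e$, and then solves for $a$, $b$ and $c$.

### B. Transcripts as linear constraints

The count of message $0$ is redundant. We list the other counts in order, so that the transcript is a vector $Y=(Y_1,\dots,Y_d)$ with $d=m(k-1)$.

For a possible transcript $y$, let $v_i^y(x)\in\{0,1\}^d$ be the contribution of individual $i$, holding $x$, to the questions asked along $y$. Its coordinate $s$ depends only on $y_1,\dots,y_{s-1}$. It has at most $m$ ones, so
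$$\|v_i^y(x)-v_i^y(x')\|^2\le\rho:=2m.\tag{2}$$

**Proposition 4 (Linear form of a transcript).** We have $Y=y$ if and only if $\sum_i v_i^y(X_i)=y$.

Each posterior is therefore the prior conditioned on a linear system. The difficulty with adaptivity is that the system depends on the data.

## IV. Single-target leakage against an uninformed adversary

### A. Attack scenario and leakage bounds

In this section the records are i.i.d. with a distribution $\pi$ known to the adversary, the campaign is anonymous, and the target is individual 1. Let $\mathcal A^*(n,m,k)$ be the supremum of the additive leakage about $X_1$ over all $\mathcal X$, all $\pi$ and all such campaigns. Define
$$D=d(1+\ln m),\qquad N=\frac nD,\qquad \kappa=d\left(1+\frac{\ln m}{\ln(e+N)}\right).$$

**Theorem 5 (Single-target leakage of $m$ shuffles).** There is an absolute constant $c_0>0$ such that, for all $n,m\ge1$ and $k\ge2$,
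$$c_0\min\Big\{1,\sqrt{\kappa/n}\Big\}\le\mathcal A^*(n,m,k)\le52\min\Big\{1,\sqrt{\kappa/n}\Big\}.$$
The lower bound is achieved by a non-adaptive campaign and a uniform prior on records of the form (label, bit). The adversary knows the target's label and guesses its bit.

For intuition, we interpolate between the two adversaries of [3]. Write $X_{>j}=(X_{j+1},\dots,X_n)$, and let
$$I_j=I(X_1;Y\mid X_{>j})$$
be the Shannon leakage to an adversary who knows all but $j$ records. The strong adversary is $j=1$ and the uninformed one is $j=n$. By symmetry, $I_j=I(X_j;Y\mid X_{>j})$, so the chain rule gives
$$\sum_{j=a+1}^nI_j=H(Y)-H(Y\mid X_{>a})\le H(Y).\tag{3}$$
Thus all these adversaries share one budget. The next result shows that each of them limits the uninformed adversary.

**Proposition 6 (From partial knowledge to no knowledge).** For i.i.d. records, an anonymous campaign, $1\le j\le n$ and $0<\tau\le1$,
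$$\mathcal A\le\sqrt{\frac{(1+\tau)\,I_j}{2\lfloor n/j\rfloor}}+\frac{8I_j}{\tau^2}.$$

The proof divides the population into blocks of size $j$ and reveals each block's histograms. The blocks remain independent, even under adaptive questions, so their effects on the target's posterior largely cancel. By (3), some $j$ has $jI_j$ smaller than $H(Y)$ by a logarithmic factor. That choice gives the upper bound in Theorem 5.

### B. Analyses of leakage behavior

For $m=1$ we have $\kappa=k-1$. So, up to constants, $m$ shuffles leak as much as one shuffle with about $\kappa$ messages. The table shows three regimes, for fixed $\alpha>0$ and large $m$.

| Population | $\kappa$ | $\mathcal A^*$ |
|---|---|---|
| $n\ge d\,m^\alpha$ | $\Theta(d)$ | $\Theta(\sqrt{d/n})$ |
| $n=\Theta(d\,(\ln m)^{1+\alpha})$ | $\Theta(d\ln m/\ln\ln m)$ | $\Theta(\sqrt{\kappa/n})$ |
| $n=O(d\ln m)$ | $\Theta(d\ln m)$ | $\Theta(1)$ |

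In the first regime, noiseless shuffles obey the square-root law familiar from DP. In general, $\mathcal A^*\to0$ if and only if $N\to\infty$.

The theorem also covers an adversary who knows the records of a fixed set of $n-j$ other individuals. She can subtract their messages, which leaves an anonymous campaign on $j$ individuals.

There is also a statistical reading. Take $k=2$, and let an analyst who has received $m$ exact counts choose a function $f:\mathcal X\to[0,1]$. By symmetry, the largest possible value of $\mathbb E[\frac1n\sum_if(X_i)-\mathbb E_\pi f]$ is $\mathcal A$. Theorem 5 therefore gives the order of the worst expected overfitting for all $m$ and $n$. It is $\Theta(\sqrt{m/n})$ when $n\ge m^{1+\alpha}$, and it is already constant at $m=\Theta(n/\ln n)$.

## V. Total leakage against an adversary with any product prior

### A. Leakage bounds

We now let each record have its own prior $\pi_i$, and we allow personalized questions. No single individual is safe in this setting, since a question may be addressed to that person alone. We therefore measure the *total leakage*
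$$\mathcal T=\sum_{i=1}^nI(X_i;Y).$$
In the setting of Section IV, the target's Shannon leakage is $\mathcal T/n$.

**Theorem 7 (Total Shannon leakage of $m$ shuffles).** For independent records and every campaign,
$$\mathcal T\le d\left(\tfrac12\ln m+\tfrac52\ln(18+\ln m)+6\right).$$
Conversely, there is an absolute constant $m_0$ with the following property. For all $m\ge m_0$, $k\ge2$ and $n\ge d$, some anonymous non-adaptive campaign on uniform i.i.d. records has
$$\mathcal T\ge d\left(\tfrac12\ln m-2\ln\ln m-4\right).$$

For intuition, $H(Y)$ is the sum of $\mathcal T$ and the dependence that the release creates among the records. We bound $H(Y)$ from above, and the dependence from below, using the same log-determinant. The determinant carries all the growth in $n$, and it cancels.

### B. Analyses of leakage behavior

One shuffle of a fixed distribution has total leakage close to $(k-1)/2$ for large $n$ [5]. Adding this over $m$ rounds would give $d/2$. The true worst case is larger by a factor $(1+o(1))\ln m$.

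On the other hand, for $n\ge d$ the leading term is already reached by the uninformed adversary with fixed questions. It does not increase with adaptivity, personalized questions, individual priors or a larger population.

The statement about adaptivity has a classical special case. A weighing reports how many coins in a chosen subset are counterfeit. Let $h$ be the binary entropy function.

**Corollary 8 (Adaptive coin weighing).** Let $c\le n/2$ with $c\to\infty$, and put $H_c=n\,h(c/n)$. Suppose an adaptive strategy identifies every set of at most $c$ counterfeit coins among $n$, using at most $m$ weighings. Then
$$m\ge(2-o(1))\,H_c/\ln H_c.$$

The bound is $(2-o(1))\,n/\log_2n$ for $c=\lfloor n/2\rfloor$. It is $(2-o(1))\,c\ln(n/c)/\ln c$ for $c=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. These values agree with the non-adaptive lower bounds [14], [16] and are attained by known strategies [15], [17]. For adaptive strategies, counting transcripts gives only half of them.

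### C. Asymptotic bounds

The entropy estimates behind Theorem 7 sharpen Theorem 5 in large populations.

**Theorem 9 (Additive leakage in large populations).** If $\ln(n/d)/\ln(2m)\to\infty$, then
$$\mathcal A^*(n,m,k)\le\left(\tfrac12+o(1)\right)\sqrt{d/n}.$$
For fixed $m,k$ and $n\to\infty$, independent uniform attributes give leakage at least $(1-o(1))\sqrt{d/(2\pi n)}$.

For $d=1$, the lower bound is the value found in [3]. For fixed $m$ and $k$, no choice of prior, gain function or adaptive questions asymptotically exceeds $\sqrt{d/(2\pi n)}$ by more than a factor $\sqrt{\pi/2}<1.26$.

## VI. Discussion

We draw the following lessons.

- **The case for the shuffle alone extends to repeated collection.** For i.i.d. records and anonymous campaigns, additive leakage stays small while $m(k-1)(1+\ln m)$ is small compared with $n$. Beyond that point, some campaign has constant leakage.
- **Exactness has a measurable cost.** The arithmetic effect of Example 3 multiplies the worst-case Shannon leakage by about $\ln m$. It changes the order of the additive leakage only when $n/d$ is smaller than every fixed power of $m$.
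- **The guarantees are averages.** They do not imply DP, and the holder of a very rare value may be exposed completely. They also require independence between individuals.
- **The constants are not optimized.** We do not determine the best constant in Theorem 9, or the second-order term in Theorem 7.

## VII. Conclusion

We proved two composition theorems for noiseless shuffles with adaptive questions. For i.i.d. records and anonymous campaigns, the worst-case additive leakage is determined up to a constant factor for all parameters. For independent records, the total Shannon leakage is bounded independently of the population size, with the optimal leading constant as $m\to\infty$ for $n\ge m(k-1)$.

## Appendix: Proofs

### 1) Auxiliary technical results

We use the geometric Brascamp–Lieb inequality [20]. If unit vectors $u_j\in\mathbb R^d$ and weights $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I$, then for integrable $g_j\ge0$,
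$$\int_{\mathbb R^d}\prod_jg_j(\langle z,u_j\rangle)^{c_j}\,dz\le\prod_j\Big(\int_{\mathbb R}g_j\Big)^{c_j}.$$

**Lemma 10 (Anti-concentration).** Let $S$ be a sum of independent, finitely supported random vectors $V_i\in\mathbb R^d$, each with support of squared diameter at most $\rho$. Then for every $y$,
$$\Pr[S=y]\le e^d\det\big(I+\mathrm{Cov}(S)/\rho\big)^{-1/2}.$$

*Proof.* Rescale so that $\rho=1$. Let $V_i'$ be an independent copy of $V_i$. For $v\ne0$ put $w_v=\frac12\sum_i\Pr[V_i-V_i'=v]$, and keep only those $v$ with $w_v>0$. Then $\|v\|\le1$ and $\mathrm{Cov}(S)=\sum_vw_vvv^\top$.

Apply $x\le e^{x-1}$ to the squared modulus of each characteristic function. This gives
$$|\mathbb Ee^{\mathrm i\langle\omega,S\rangle}|\le\exp\Big(-\sum_vw_v(1-\cos\langle\omega,v\rangle)\Big).$$

Define
$$\Gamma=I+\mathrm{Cov}(S),\qquad a_v=v^\top\Gamma^{-1}v,\qquad c_v=w_va_v,\qquad G=I+\sum_vc_vvv^\top.$$
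We have $\sum_vc_v=\mathrm{tr}(\Gamma^{-1}\mathrm{Cov}(S))\le d$. Hence $\mathrm{tr}\,G\le2d$ and $\det G\le2^d$.

Let $\omega\sim\mathcal N(0,G^{-1})$. The function $x\mapsto\mathbb Ee^{\mathrm i\langle\omega,x\rangle}$ is nonnegative and equals 1 at $x=0$. Evaluating it at $S-y$ and averaging yields
$$\Pr[S=y]\le\frac{2^{d/2}}{(2\pi)^{d/2}}\int\exp\Big(-\frac{\|\omega\|^2}2-\sum_v\Big[w_v(1-\cos\langle\omega,v\rangle)+\frac{c_v}2\langle\omega,v\rangle^2\Big]\Big)d\omega.$$

Substitute $z=\Gamma^{1/2}\omega$, and put $u_v=\Gamma^{-1/2}v/\sqrt{a_v}$. For each coordinate vector $e_l$, put $c_l=e_l^\top\Gamma^{-1}e_l$ and $u_l=\Gamma^{-1/2}e_l/\sqrt{c_l}$. These unit vectors satisfy
$$\sum_vc_vu_vu_v^\top+\sum_lc_lu_lu_l^\top=I,$$
so their weights sum to $d$. The integrand has the Brascamp–Lieb form, with
$$g_l(x)=e^{-x^2/2},\qquad g_v(x)=\exp\Big(-\frac{1-\cos(\sqrt{a_v}\,x)}{a_v}-\frac{a_vx^2}2\Big).$$

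For $|x|\le\pi$ we have $1-\cos x\ge2x^2/\pi^2$ and $\sum_{j\in\mathbb Z}e^{-(x+2\pi j)^2/2}\le1.015$. Rescaling and splitting the line into periods gives
$$\int g_v\le\frac{1.015}{\sqrt{a_v}}\int e^{-2x^2/(\pi^2a_v)}dx\le1.6\sqrt{2\pi}.$$
Also $\int g_l=\sqrt{2\pi}$. Therefore $\Pr[S=y]\le(1.6\sqrt2)^d(\det\Gamma)^{-1/2}$, and $1.6\sqrt2<e$. ∎

The next lemma is a form of Doob's $L\log L$ inequality.

**Lemma 11 (Maximal inequality).** Let $\ell_0=1,\ell_1,\dots,\ell_d$ be a nonnegative martingale on a finite space, with maximum $\ell^*$. Then $\mathbb E(\ell^*-2)_+\le2\,\mathbb E\varphi(\ell_d)$.

*Proof.* Doob's inequality states that $x\Pr[\ell^*\ge x]\le\mathbb E[\ell_d;\ \ell^*\ge x]$. Divide by $x$, integrate over $x\ge2$, and apply (1):
$$\mathbb E(\ell^*-2)_+\le\mathbb E[\ell_d\ln_+(\ell^*/2)]\le\mathbb E\varphi(\ell_d)+\tfrac12\mathbb E(\ell^*-2)_+.\qquad∎$$

**Lemma 12 (Decoding a histogram).** Let $m$ be sufficiently large. Let $r,\bar n\le m^3$ be positive integers with
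$$\binom{r+\bar n}{r}\le(m/\ln^2m)^{m/2},$$
and let $\mathcal Z=\{z\in\mathbb Z_{\ge0}^r:\|z\|_1\le\bar n\}$. For every random $Z\in\mathbb Z_{\ge0}^r$, there are a matrix $M\in\{0,1\}^{m\times r}$ and a decoder with values in $\mathcal Z$ that recovers $Z$ from $MZ$, except with probability at most $2^{-m/3}+\Pr[Z\notin\mathcal Z]$.

*Proof.* Draw $M$ uniformly, and fix $z\in\mathcal Z$. Suppose $z'$ differs from $z$ in $s\ge1$ coordinates. By [24], a row of $M$ is orthogonal to $z-z'$ with probability at most
$$2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,\ s^{-1/2}\}.$$

Let $s_0=2m/\ln^2m$. At most $(r(\bar n+1))^{s_0}=e^{o(m)}$ vectors $z'\in\mathcal Z$ have $s\le s_0$. Each satisfies $Mz'=Mz$ with probability at most $2^{-m}$.

The other vectors number at most $|\mathcal Z|=\binom{r+\bar n}r\le(s_0/2)^{m/2}$. Each collides with $z$ with probability at most $s_0^{-m/2}$.

So $z$ has a collision with probability at most $2^{-m}e^{o(m)}+2^{-m/2}\le2^{-m/3}$. Average over $Z$ and fix a best $M$. ∎

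We apply Lemma 12 through the following *group campaign*. The prior is uniform, and $\mathcal X$ contains $k-1$ disjoint groups of $r$ values each. In round $t$, a holder of the $l$-th value of group $g$ sends $g$ if $M_{tl}=1$. In all other cases the message is $0$.

This campaign is anonymous and non-adaptive. It reveals $MZ_g$ for the histogram $Z_g$ of each group. The $Z_g$ are identically distributed, so one matrix serves all groups.

### 2) Proofs of Sections III and IV

**Proof of Proposition 4.** If $Y=y$, the questions asked are those prescribed by $y$, so the equation holds. Conversely, assume the equation, and suppose that the first $t-1$ rounds agree with $y$. Then round $t$ asks the questions prescribed by $y$, and the equation says that its counts agree with $y$ too. The claim follows by induction. ∎

**Proof of Proposition 6.**

*Blocks.* Form $B=\lfloor n/j\rfloor$ blocks of $j$ individuals, the first being $\{1,\dots,j\}$. Put any remaining individuals in one extra block. Let $\mathcal F_t$ be generated by the histograms of all blocks in rounds $1,\dots,t$. It determines the questions up to round $t+1$.

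By the induction used for Proposition 4, each atom of $\mathcal F_t$ is a product set: it requires each block to have given histograms under given questions. Hence the blocks are independent given $\mathcal F_t$, and each has its prior law conditioned on its own histograms.

For a block $b\le B$ and any member $i$ of it, let
$$\ell_{b,t}(x)=\Pr[X_i=x\mid\mathcal F_t]/\pi(x).$$
This is a nonnegative martingale starting at 1. We record three facts.

(a) Given $\mathcal F_{t-1}$, the variable $\ell_{b,t}(x)$ depends only on block $b$'s histogram in round $t$. These variables are therefore conditionally independent across $b$.

(b) We have $\sum_x\pi(x)\,\mathbb E\varphi(\ell_{b,m}(x))=I_j$. Indeed, by Proposition 4, conditioning on $(Y,X_{>j})$ imposes the same constraints on the first block as conditioning on $\mathcal F_m$. For $b=1$ the sum is thus $I(X_1;Y,X_{>j})=I_j$. The other blocks are symmetric.

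(c) All individuals have the same posterior given $Y$, and $Y$ is $\mathcal F_m$-measurable. So $\ell(x)=\mathbb E[\frac1B\sum_b\ell_{b,m}(x)\mid Y]$, and Jensen's inequality gives
$$\mathcal A\le\tfrac12\sum_x\pi(x)\,\mathbb E\Big|\frac1B\sum_{b=1}^B(\ell_{b,m}(x)-1)\Big|.\tag{4}$$

*Truncation.* Fix $x$ and $b$, and write $\ell_t=\ell_{b,t}(x)$. Let $\sigma$ be the first $t$ with $\ell_t>1+\tau$, or $\infty$ if there is none. Define
$$\eta_t=(\ell_t-\ell_{t-1})\mathbf 1[t<\sigma],\qquad M_b=\sum_{t=1}^m\big(\eta_t-\mathbb E[\eta_t\mid\mathcal F_{t-1}]\big),\qquad R_b=\ell_m-1-M_b.$$
By (a) and the orthogonality of martingale increments, $\mathbb E[M_bM_{b'}]=0$ for $b\ne b'$.

The function $\varphi$ is convex, and $\varphi''\ge1/(1+\tau)$ on $(0,1+\tau]$. Hence
$$\frac{\eta_t^2}{2(1+\tau)}\le\varphi(\ell_t)-\varphi(\ell_{t-1})-\varphi'(\ell_{t-1})(\ell_t-\ell_{t-1}).$$
If $\ell_{t-1}=0$, then $\ell_t=0$ and we read both sides as zero. Summing expectations gives
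$$\mathbb EM_b^2\le2(1+\tau)\,\mathbb E\varphi(\ell_m).\tag{5}$$

The event $\{\sigma\ge t\}$ lies in $\mathcal F_{t-1}$, so
$$\mathbb E[\eta_t\mid\mathcal F_{t-1}]=-\mathbb E\big[(\ell_t-\ell_{t-1})\mathbf 1[\sigma=t]\mid\mathcal F_{t-1}\big]\le0.$$
Moreover, $R_b=(\ell_m-\ell_{\sigma-1})\mathbf 1[\sigma\le m]+\sum_t\mathbb E[\eta_t\mid\mathcal F_{t-1}]$. By optional stopping,
$$\mathbb E|R_b|\le\mathbb E[\ell_m+\ell_{\sigma-1};\ \sigma\le m]+\mathbb E[\ell_\sigma-\ell_{\sigma-1};\ \sigma\le m]=2\,\mathbb E[\ell_\sigma;\ \sigma\le m].$$
For $z\ge1+\tau$ we have $\varphi(z)\ge(z-1)^2/(2z)\ge z\tau^2/8$. Since $\varphi(\ell_t)$ is a nonnegative submartingale,
$$\mathbb E|R_b|\le16\,\tau^{-2}\,\mathbb E\varphi(\ell_m).\tag{6}$$

Substitute $\ell_{b,m}-1=M_b+R_b$ in (4). Cauchy–Schwarz, (5), (6) and (b) give
$$\mathcal A\le\tfrac12\sqrt{2(1+\tau)I_j/B}+8I_j/\tau^2.\qquad∎$$

**Proof of Theorem 5, upper bound.** If $N\le16$, then $\kappa\ge D/3\ge n/48$, and the bound follows from $\mathcal A\le1$.

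Let $N>16$, so that $\kappa\le D<n$. Put $a=\lfloor\sqrt{nD}\rfloor$. Since $\sqrt{nD}\ge4$,
$$\sum_{j=a+1}^n\frac1j\ge\ln(0.8\sqrt N)\ge\tfrac13\ln(e+N).$$
Each round has at most $\binom{n+k-1}{k-1}$ outcomes, and $n/(k-1)=Nm(1+\ln m)\le Nm^2$. Hence
$$H(Y)\le d\big(1+\ln(1+Nm^2)\big)\le2\kappa\ln(e+N).$$
By (3), some $j$ with $\sqrt{nD}<j\le n$ satisfies $jI_j\le6\kappa$. Apply Proposition 6 with $\tau=1$, using $\lfloor n/j\rfloor\ge n/(2j)$:
$$\mathcal A\le\sqrt{12\kappa/n}+48\kappa/\sqrt{nD}\le52\sqrt{\kappa/n}.\qquad∎$$

**Proof of Theorem 5, lower bound.** For even $R$, take the uniform prior on $\{1,\dots,R/2\}\times\{0,1\}$. An action assigns a bit to each label, and it gains 1 if it is correct for the target. The prior vulnerability is $1/2$.

Let $W_l$ be the number of records $(l,1)$ minus the number of records $(l,0)$. Encode the guess for label $l$ as a sign $\hat s_l(Y)$. By symmetry, the adversary's advantage is
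$$\frac1{2n}\sum_l\mathbb E[\hat s_lW_l].$$
Put $\mu=2n/R$. Then $\mathbb EW_l^2=\mu$ and $\mathbb EW_l^4\le\mu+3\mu^2$, so Hölder's inequality gives
$$\mathbb E|W_l|\ge\frac\mu{\sqrt{1+3\mu}}\ge\tfrac12\min\{\mu,\sqrt\mu\}.\tag{7}$$

*Direct counting.* Let $R$ be the even member of $\{d,d+1\}$. Assign each of the first $R-1$ values to its own count. This reveals the whole histogram, so the adversary can take $\hat s_l=\mathrm{sign}(W_l)$. By (7), her advantage is at least $\frac14\min\{1,\sqrt{d/(2n)}\}$.

This proves the bound when $n<d$. It also proves it when $N\ge m$ or $m$ is below an absolute constant, because then $\kappa=O(d)$.

*Decoding.* Now let $m$ be large, $N<m$ and $n\ge d$. Put
$$\nu=\frac n{k-1}=Nm(1+\ln m),\qquad\bar n=\lceil2\nu\rceil,\qquad r_*=\frac{m\ln m}{40\ln(e+N)}.$$
Then $\nu\ge m$, $r_*\ge m/80$ and $\bar n\le m^3$. Let $r$ be the largest even integer not exceeding $\min\{\nu,r_*\}$, and set $R=(k-1)r$. In this range $\kappa\le3d\ln m/\ln(e+N)$, so
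$$\min\{n,\kappa\}/240\le R\le n.$$

The function $x\mapsto x\ln(e(1+\bar n/x))$ is increasing, and $\bar n/r_*\le240(e+N)^2$. Hence
$$\ln\binom{r+\bar n}r\le r_*\ln\big(e(1+\bar n/r_*)\big)\le9r_*\ln(e+N)\le\tfrac14m\ln m.$$
So Lemma 12 applies. Run the group campaign, keeping both values of each label in the same group.

A group's total is binomial with mean $\nu$. By Chernoff's bound, each group is decoded except with probability $\delta\le2^{-m/3}+e^{-\nu/3}\le1/64$. Let $\hat s_l$ be the sign of the decoded $W_l$. Since $\mu\ge2$, (7) and Cauchy–Schwarz give
$$\mathbb E[\hat s_lW_l]\ge\mathbb E|W_l|-2\sqrt{\mu\delta}\ge\sqrt\mu/4.$$
The advantage is therefore at least $\frac18\sqrt{R/(2n)}$, as required. ∎

### 3) Proofs of Section V

**Proof of Theorem 7, upper bound.** Let $z=(i,x)$ range over the pairs with $p(z):=\pi_i(x)>0$. Reveal the $d$ counts one at a time, and define
$$q_s(z)=\Pr[X_i=x\mid Y_1,\dots,Y_s],\qquad u(z)=v_i^Y(x)-\sum_{x'}\pi_i(x')v_i^Y(x'),$$
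$$\Gamma=I+\frac1\rho\sum_zp(z)\,u(z)u(z)^\top.$$
By (2), $\|u(z)\|^2\le\rho$. The matrix $\Gamma$ depends on $Y$, but its leading $s\times s$ block depends only on $Y_{<s}$. Write $\lambda=\mathcal T/d$.

*Step 1: a lower bound on $H(Y)$.* Fix $Y=y$. Let $P$ be the prior on datasets, $P_y$ the posterior, and $Q$ the product of the marginals of $P_y$. Put $K=\mathrm{KL}(Q\|P)$, so that $\mathbb EK=\mathcal T$. Then
$$-\ln\Pr[Y=y]=\mathrm{KL}(P_y\|P)=K+\mathrm{KL}(P_y\|Q).$$

Let $S=\sum_iv_i^y(X_i)$ and $\Gamma_Q=I+\mathrm{Cov}_Q(S)/\rho$. By Proposition 4, $P_y$ is supported on $\{S=y\}$. Lemma 10, applied under $Q$, gives
$$\mathrm{KL}(P_y\|Q)\ge-\ln Q[S=y]\ge\tfrac12\ln\det\Gamma_Q-d.$$

We now compare $\Gamma_Q$ with $\Gamma$. Let $u'(z)$ be $v_i^y(x)$ minus its mean under $Q$, so that $\|u'(z)\|^2\le\rho$. A covariance matrix is dominated by the second moment about any other center. Also $p\le2q_d+2(\sqrt p-\sqrt{q_d})^2$. Thus
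$$\Gamma\preceq2(\Gamma_Q+E),\qquad E=\frac1\rho\sum_z\big(\sqrt{p(z)}-\sqrt{q_d(z)}\big)^2u'(z)u'(z)^\top.$$
By (1), $\mathrm{tr}\,E\le K$. Since $\Gamma_Q\succeq I$, the arithmetic–geometric mean inequality gives
$$\det\Gamma\le2^d(1+K/d)^d\det\Gamma_Q.$$
Taking expectations and using Jensen's inequality,
$$H(Y)\ge\mathcal T+\tfrac12\mathbb E\ln\det\Gamma-d\left(1+\tfrac12\ln2+\tfrac12\ln(1+\lambda)\right).\tag{8}$$

*Step 2: an upper bound on $H(Y)$.* Apply Gram–Schmidt, without normalizing, to the coordinate vectors in the inner product given by $\Gamma$. The $s$-th resulting vector $\theta_s$ has coordinate $s$ equal to 1 and all later coordinates equal to 0. Both $\theta_s$ and $\gamma_s=\theta_s^\top\Gamma\theta_s\ge1$ depend only on $Y_{<s}$. They satisfy
$$\prod_s\gamma_s=\det\Gamma,\qquad\sum_s\theta_s\theta_s^\top/\gamma_s=\Gamma^{-1}\preceq I.$$
Hence the numbers $a_s(z)=\langle\theta_s,u(z)\rangle/\sqrt{\rho\gamma_s}$ obey
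$$\sum_zp(z)a_s(z)^2\le1\ \text{ for each }s,\qquad\sum_sa_s(z)^2\le1\ \text{ for each }z.\tag{9}$$

Let $\xi_s=Y_s-\mathbb E[Y_s\mid Y_{<s}]$. For $s'\le s$, coordinate $s'$ of $\sum_z(q_s-q_{s-1})(z)\,u(z)$ equals
$$\mathbb E[Y_{s'}\mid Y_{\le s}]-\mathbb E[Y_{s'}\mid Y_{<s}].$$
The centering in $u$ cancels here, because $q_s(i,\cdot)$ and $q_{s-1}(i,\cdot)$ both sum to 1. This coordinate is $0$ for $s'<s$, and it is $\xi_s$ for $s'=s$. Therefore
$$\frac{\xi_s}{\sqrt{\rho\gamma_s}}=\sum_z(q_s-q_{s-1})(z)\,a_s(z).$$

Put $q^*(z)=\max_sq_s(z)$, and define
$$\Delta_s=\sum_z\big(\sqrt{q_s(z)}-\sqrt{q_{s-1}(z)}\big)^2,\qquad\varepsilon_s=\sum_z(q^*(z)-2p(z))_+\,a_s(z)^2.$$
Cauchy–Schwarz and the first part of (9) give
$$\frac{\xi_s^2}{\rho\gamma_s}\le4\Delta_s\sum_zq^*(z)a_s(z)^2\le4\Delta_s(2+\varepsilon_s).\tag{10}$$

By (1) and the chain rule, $\mathbb E\sum_s\Delta_s\le\mathcal T$. By the second part of (9) and Lemma 11, applied to each martingale $q_s(z)/p(z)$, we have $\mathbb E\sum_s\varepsilon_s\le2\mathcal T$.

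For real $b$ and $\sigma\ge1$,
$$\sum_{j\in\mathbb Z}\frac1{1+(j-b)^2/\sigma^2}\le1+\pi\sigma\le5\sigma.$$
Take $b=\mathbb E[Y_s\mid Y_{<s}]$ and $\sigma^2=\rho\gamma_s$, both of which are determined by $Y_{<s}$. Entropy is at most cross-entropy, so
$$H(Y_s\mid Y_{<s})\le\mathbb E\Big[\tfrac12\ln(\rho\gamma_s)+\ln5+\ln\Big(1+\frac{\xi_s^2}{\rho\gamma_s}\Big)\Big].$$
By (10), the last logarithm is at most $\ln8+\ln(1+\Delta_s)+\ln(1+\varepsilon_s/2)$. Sum over $s$, and use Jensen's inequality and $\ln40<4$:
$$H(Y)\le\tfrac12\mathbb E\ln\det\Gamma+d\left(\tfrac12\ln\rho+4+2\ln(1+\lambda)\right).\tag{11}$$

*Step 3: cancellation.* Comparing (8) with (11), and recalling that $\rho=2m$, we get
$$\lambda\le\tfrac12\ln m+6+\tfrac52\ln(1+\lambda).$$
Since $\frac52\ln(1+\lambda)\le\lambda/2+2.1$, this implies $1+\lambda\le18+\ln m$. Substituting that bound on the right proves the claim. ∎

**Proof of Theorem 7, lower bound.** Put
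$$w=\lfloor\sqrt m/\ln^2m\rfloor,\qquad r=mw,\qquad\bar n=\lceil m+m^{2/3}\rceil.$$
For large $m$,
$$\ln\binom{r+\bar n}{\bar n}\le\bar n\ln(e(1+w))\le\tfrac m2\ln m-m\ln\ln m,$$
so Lemma 12 applies. Run the group campaign with $|\mathcal X|=nw$. The groups fit, because $(k-1)r=dw\le nw$.

Each group's total is binomial with mean $m$. By Chebyshev's inequality, each group is decoded except with probability $\delta\le2^{-m/3}+m^{-1/3}$.

Let $U$ be the set of values with a positive decoded count. It always satisfies
$$\pi(U)\le\frac{(k-1)\bar n}{nw}\le\frac{2d}{nw}.$$
By symmetry, Cauchy–Schwarz and $\mathbb E\|Z_g\|_1^2\le2m^2$,
$$n\Pr[X_1\in U]\ge\sum_g\mathbb E\big[\|Z_g\|_1;\ g\text{ is decoded}\big]\ge d(1-\sqrt{2\delta}).$$
Apply (1) with $z=\ell(x)$ and $b=\mathbf 1[x\in U]\ln w$, and average over $x\sim\pi$ and $Y$:
$$\mathcal T=nI(X_1;Y)\ge n\Pr[X_1\in U]\ln w-nw\,\mathbb E\pi(U)\ge d\big((1-\sqrt{2\delta})\ln w-2\big).$$
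For large $m$, this is at least $d(\frac12\ln m-2\ln\ln m-4)$. ∎

**Proof of Corollary 8.** Make each coin counterfeit independently with probability $(c-c^{2/3})/n$. Extend the strategy to all inputs, so that it makes $m$ weighings and always names at most $c$ coins. This is a campaign with $k=2$.

By Chebyshev's inequality, more than $c$ coins are counterfeit with probability at most $c^{-1/3}$. By Cauchy–Schwarz, the expected number of misclassified coins is then $o(c)$. Fano's inequality and the concavity of $h$ give
$$\sum_iH(X_i\mid Y)\le n\,h(o(c)/n)=o(H_c),\qquad\sum_iH(X_i)\ge(1-c^{-1/3})H_c.$$
Hence $\mathcal T\ge(1-o(1))H_c$. Theorem 7 now forces $m\to\infty$ and $m\ln m\ge(2-o(1))H_c$. If $m>H_c$, the claim is immediate. Otherwise divide by $\ln m\le\ln H_c$. ∎

**Proof of Theorem 9.** Put $\Lambda=n/d$, $a=\lfloor n\Lambda^{-1/4}\rfloor$ and $b=\lfloor n/\ln\Lambda\rfloor$.

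Given $X_{>a}$, the event $Y=y$ fixes the value of $\sum_{i\le a}v_i^y(X_i)$. The records are i.i.d. and the campaign is anonymous, so this sum has covariance $\frac an\rho\,(\Gamma(y)-I)$. Lemma 10 therefore gives
$$H(Y\mid X_{>a})\ge\tfrac12\mathbb E\ln\det\Gamma-\tfrac d2\ln(n/a)-d.$$
Combine this with (3), (11) and Theorem 7:
$$\sum_{j=a+1}^bI_j\le\tfrac d2\ln(n/a)+O(d\ln(2m))=(1+o(1))\,\tfrac d8\ln\Lambda.$$
We also have $\sum_{j=a+1}^b1/j=(\frac14-o(1))\ln\Lambda$. So some $j\in(a,b]$ satisfies $jI_j\le(\frac12+o(1))d$.

Apply Proposition 6 with this $j$ and $\tau=1/\ln\Lambda$. Since $\lfloor n/j\rfloor=(1-o(1))n/j$, the first term is at most $(\frac12+o(1))\Lambda^{-1/2}$. The second term is $O(\Lambda^{-3/4}\ln^2\Lambda)=o(\Lambda^{-1/2})$. This proves the upper bound.

For the lower bound, let the records be uniform on $\{0,\dots,k-1\}^m$, and let round $t$ ask for attribute $t$. Write $n_{t,l}$ for the count of message $l$ in round $t$. Then
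$$\ell(x)=\prod_{t=1}^m\frac{k\,n_{t,x_t}}n.$$
For each $x$, the central limit theorem shows that $\sqrt n\,(\ell(x)-1)$ converges in distribution to $\mathcal N(0,d)$. By Fatou's lemma,
$$\liminf_{n\to\infty}\sqrt n\,\mathcal A\ge\tfrac12\sqrt{2d/\pi}=\sqrt{d/(2\pi)}.\qquad∎$$
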